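# The Cost of Unfounded Sets: A Classification of Answer-Set Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stepping framework of Oetsch, Pührer, and Tompits, an answer set is built rule by rule, and each state records the sets of atoms that still lack external support. We determine what this information costs. We consider languages of disjunctive abstract-constraint rules that contain facts and the empty constraint, and are closed under substituting atoms and adding negated atoms to bodies. The cost depends only on closure properties of the unfounded sets of single rules.

For every such language, the treewidth needed to translate programs of primal treewidth $k$ into SAT, preserving answer sets bijectively, has order $k$, $k\log k$, $k^2$, or is exponential in $k$. For every finitely generated language, the number of bits needed for a state that shares $k$ atoms with later rules has order $k$, $k\log k$, $k^m$ for an integer $m\ge2$, or is exponential in $k$. Both results are unconditional. Finally, for every finitely generated language, deciding answer-set existence has dependence $2^{O(k)}$, $2^{O(k\log k)}$, or $2^{2^{O(k)}}$ on the treewidth. Under the Pathwidth-ETH, the bound we assign to each language is optimal, as are the counting algorithms obtained from the translations.

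## 1 Introduction

Answer-set programming (ASP) differs from propositional satisfiability (SAT) in one requirement: a model counts only if no nonempty set of its atoms lacks external support. Oetsch, Pührer, and Tompits (2017) made this requirement visible to the programmer. In their *stepping* framework, rules are applied one at a time, and every state records the sets that are still unfounded. The record can be updated from the new rule alone, even with disjunction and arbitrary abstract constraints, but it may be exponentially large. They ask for which programs it can be avoided, and whether a notion such as elementary loops could replace it.

Any method that treats a program piece by piece faces the same problem. Its cost has been studied for a few syntactic classes, chiefly normal and disjunctive programs. Abstract constraints, however, give rise to infinitely many languages. This paper classifies them with respect to three questions.

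1. How many bits describe a state that shares $k$ atoms with the rules still to come?
2. What treewidth is needed to translate a program of treewidth $k$ into SAT, preserving its answer sets bijectively?
3. How does the time for deciding answer-set existence depend on $k$?

For illustration, consider the following program under the interpretation $\{a,b\}$.

```
a :- b.
b :- a.
a | b.
```

Besides $\emptyset$, the first rule leaves $\{b\}$ and $\{a,b\}$ unfounded, the second leaves $\{a\}$ and $\{a,b\}$, and the third leaves $\{a\}$ and $\{b\}$. No nonempty set survives all three rules, so $\{a,b\}$ is an answer set. The first two families are closed under union and intersection, whereas the third is not closed under union. We show that closure properties of this kind answer all three questions.

The table gives some instances of our result. Each language includes default negation and constraints. The last column gives the exponent of the running time, and $2^k$ stands for $2^{\Theta(k)}$.

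| Rules | State size | Translation | Existence |
|---|---|---|---|
| empty positive bodies | $k$ | $k$ | $k$ |
| $a\leftarrow b$ (unary programs) | $k^2$ | $k\log k$ | $k$ |
| $a\leftarrow b$ and $a_1\lor\dots\lor a_m\leftarrow$, for fixed $m\ge2$ | $k^m$ | $k\log k$ | $k\log k$ |
| normal, also with convex aggregates | $2^k$ | $k\log k$ | $k\log k$ |
| dual-normal (at most one positive body atom) | $2^k$ | $k\log k$ | $k\log k$ |
| the parity rule of Example 1 | $k^2$ | $k^2$ | $k$ |
| disjunctive | $2^k$ | $2^k$ | $2^k$ |

Thus, for general states of normal programs, no representation of unfounded sets avoids exponential size, whether or not it uses elementary loops. The table also shows that the three questions have different answers. For instance, unary programs can be solved in single-exponential time, although they have no bijective translation into SAT of treewidth $O(k)$.

The first two columns are unconditional. Recent preprints refute the Exponential Time Hypothesis (ETH; see Gaspers 2026), so we do not use it. Our lower bounds on running time come from reductions that compress the pathwidth of a SAT instance, and they assume only the Pathwidth-ETH.

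### Outline

Section 2 recalls the necessary background, and Section 3 states the classification. Section 4 shows which constraints a language can impose on unfounded sets. Section 5 determines the size of states. Section 6 gives the translations and algorithms, and Section 7 proves their optimality. Related work is discussed in Section 8, and Section 9 concludes. Short proofs appear in the main text and the others in Appendix A.

## 2 Background

### 2.1 Abstract-Constraint Programs and Unfounded Sets

A *C-atom* is a pair $A=\langle D_A,C_A\rangle$, where $D_A$ is a finite set of atoms and $C_A\subseteq2^{D_A}$. An interpretation $I$ satisfies $A$ if $I\cap D_A\in C_A$. An atom $a$ is identified with $\langle\{a\},\{\{a\}\}\rangle$. A *rule* $r$ has the form

$$A_1\lor\dots\lor A_j\leftarrow A_{j+1},\dots,A_l,\ \mathit{not}\ A_{l+1},\dots,\mathit{not}\ A_n ,$$

and $D_r$ is the union of the domains of its C-atoms. It is *active* under $I$ if $I$ satisfies its body. We write $I\models r$ if $r$ is inactive or $I$ satisfies one of its head C-atoms. A *program* is a finite set of rules.

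Let $I\models r$ and $X\subseteq I$. Then $r$ is an *external support* for $X$ if both $I$ and $I\setminus X$ satisfy its body, and $X$ meets the domain of every head C-atom satisfied by $I$. This is the definition of Oetsch et al. (2017), whose remaining condition is automatic when $I\models r$. We put

$$U(r,I)=\{X\subseteq I\cap D_r\mid r\text{ is not an external support for }X\}.$$

This family always contains $\emptyset$. For a model $I$ of $P$, a set $X\subseteq I$ is *unfounded* if $X\cap D_r\in U(r,I)$ for all $r\in P$. The *answer sets* of $P$ are the models without a nonempty unfounded subset (Oetsch et al. 2017, Corollary 1).

### 2.2 States

A *state* is a tuple $S=\langle P,I,I^-,\Upsilon\rangle$. Here $I$ and $I^-$ are disjoint sets of true and false atoms, and $D_S=I\cup I^-$ contains all atoms of $P$. Every rule of $P$ is active and satisfied under $I$, and $\Upsilon$ is the family of all unfounded subsets of $I$. The state is *stable* if $\Upsilon=\{\emptyset\}$.

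A *step* adds one active rule and assigns truth values to its new atoms. A *computation* is a sequence of states connected by steps. It is *rooted* if it starts in the empty state.

### 2.3 Width and Translations

Treewidth and pathwidth refer to the primal graph, which joins two atoms if they occur in a common rule or clause. A *faithful translation* of $P$ is a CNF formula, possibly with new variables, whose models restrict bijectively to the answer sets of $P$.

A tree decomposition of width $O(k)$ of a graph of treewidth $k$ can be found in time $2^{O(k)}$ times a polynomial (Korhonen 2021). The models of a CNF formula of treewidth $k$ can be counted within the same bound (Samer and Szeider 2010).

The *Pathwidth-ETH* (arXiv:2612.30809) states that 3-SAT cannot be solved in time $2^{o(w)}n^{O(1)}$, even given a path decomposition of width $w$.

We write $g(O(k))$ for a quantity that is at most $g(Ck)$ for a constant $C$ and all large $k$. The notations $g(\Omega(k))$, $g(\Theta(k))$, and $g(o(k))$ are read likewise. Constants may depend on the language.

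## 3 Languages and Their Classification

### 3.1 Languages

A map $\theta$ on atoms acts on C-atoms by

$$\theta\langle D,C\rangle=\langle\theta(D),\{Y\subseteq\theta(D)\mid\theta^{-1}(Y)\cap D\in C\}\rangle,$$

and hence on rules. Directly from the definitions, $J\models\theta r$ iff $\theta^{-1}(J)\models r$. In that case, for $X\subseteq J\cap D_{\theta r}$,

$$X\in U(\theta r,J)\quad\text{iff}\quad\theta^{-1}(X)\cap D_r\in U(r,\theta^{-1}(J)).\tag{1}$$

**Definition 1.** A *language* is a set $L$ of rules that contains all facts $a\leftarrow$ and the empty constraint $\leftarrow$, and is closed under substitutions $\theta$ and under adding literals $\mathit{not}\ a$ to bodies. It is *finitely generated* if it is the least language containing some finite set of rules. The *families of $L$* are the $U(r,I)$ with $r\in L$ and $I\models r$.

### 3.2 Closure Properties

Let $\triangle$ denote symmetric difference. For $j\ge1$, let $h_j(X_0,\dots,X_j)$ be the set of atoms that lie in at least $j$ of the $j+1$ arguments. Thus $h_1$ is union.

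**Definition 2.** A family of sets is

- *hereditary* if it is closed under subsets,
- *additive* if it is closed under unions of disjoint members, and
- *distributive* if it is closed under the operation $X\cap(Y\cup Z)$.

A language has one of these properties, or is closed under an operation, if this holds for all its families. The *order* of a distributive language is the least $m\ge2$ such that it is closed under $h_m$, or $\infty$ if there is none. A language is *tame* unless it is distributive of infinite order.

A distributive family is $\cap$-closed and contains every union of members that lies inside a member. Hereditary families are distributive.

All operations above commute with projections and preimages. Hence closure under them, and likewise heredity, passes from $L$ to the unfounded sets of any $L$-program and to the projections of that family. By (1), all our properties are preserved by substitution. Adding a negated atom either leaves $U(r,I)$ unchanged or makes it a power set. So it suffices to check the generators of a language.

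**Proposition 1.** *Every finitely generated language is tame.*

*Proof.* Let the language be distributive, and let $m\ge2$ bound the domain sizes of its generators. Take members $X_0,\dots,X_m$ of a family of a generator, and let $R=h_m(X_0,\dots,X_m)$. Each of the at most $m$ atoms of $R$ is missing from at most one $X_i$, so $R$ lies inside some $X_i$. Moreover, $R$ is the union of the members $\bigcap_{l\ne j}X_l$. Hence $R$ is a member. ∎

### 3.3 Main Result

**Definition 3.** The functions $\mathit{st}_L$, $\mathit{tr}_L$, and $\mathit{ex}_L$ are given by the first case that applies:

$$\mathit{st}_L(k)=\begin{cases}k&L\text{ is hereditary},\\k\log k&L\text{ is }\triangle\text{-closed and }\cap\text{-closed},\\k^2&L\text{ is }\triangle\text{-closed},\\k^m&L\text{ is distributive of finite order }m,\\2^k&\text{otherwise};\end{cases}$$

$$\mathit{tr}_L(k)=\begin{cases}k&L\text{ is hereditary},\\k\log k&L\text{ is }\cup\text{-closed or }\cap\text{-closed},\\k^2&L\text{ is }\triangle\text{-closed},\\2^k&\text{otherwise};\end{cases}$$

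$$\mathit{ex}_L(k)=\begin{cases}k&L\text{ is hereditary, or }\triangle\text{-closed, or both distributive and additive},\\k\log k&L\text{ is }\cup\text{-closed or }\cap\text{-closed},\\2^k&\text{otherwise}.\end{cases}$$

Next, we make precise when two states carry the same information.

**Definition 4.** A *$K$-state* of $L$ is a state $S$ with rules from $L$ and $K\subseteq D_S$. If two $K$-states $S$ and $T$ agree on $K$ and share no other atom, then $S\oplus T$ is the state obtained by uniting their rules and truth assignments. Two $K$-states $S$ and $S'$ are *equivalent* if they agree on $K$ and, whenever both sums are defined, $S\oplus T$ is stable iff $S'\oplus T$ is.

Intuitively, $K$ contains the atoms that later rules may mention. Any representation that replaces the earlier rules, and still allows stability to be decided, must distinguish inequivalent states.

**Theorem 1.** *Let $L$ be a language.*

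**(a)** *If $L$ is tame and $|K|=k$, then the $K$-states of $L$ form $2^{\mathit{st}_L(\Theta(k))}$ equivalence classes.*

**(b)** *Every $L$-program $P$ of treewidth $k$ has a faithful translation of treewidth $\mathit{tr}_L(O(k))$. This translation, and the number of answer sets, can be computed in time $2^{\mathit{tr}_L(O(k))}|P|^{O(1)}$. For some $L$-programs of pathwidth at most $k$, every faithful translation, of any size, has treewidth $\mathit{tr}_L(\Omega(k))$.*

**(c)** *If $L$ is tame, then answer-set existence for $L$-programs $P$ of treewidth $k$ is decidable in time $2^{\mathit{ex}_L(O(k))}|P|^{O(1)}$.*

**(d)** *Under the Pathwidth-ETH, answer sets of $L$-programs cannot be counted in time $2^{\mathit{tr}_L(o(k))}|P|^{O(1)}$, and their existence cannot be decided in time $2^{\mathit{ex}_L(o(k))}|P|^{O(1)}$. This holds even given a path decomposition of width $k$.*

**Example 1.** For an active ordinary rule, $X$ belongs to $U(r,I)$ iff it meets the positive body or misses a true head atom. Hence normal programs are $\cup$-closed but not $\cap$-closed. Convex body literals keep them $\cup$-closed, since a convex body that holds in $I$ and fails in $I\setminus X$ also fails in every subset of $I\setminus X$. Dual-normal programs are $\cap$-closed but not distributive. Disjunctive programs are closed under none of $\cup,\cap,\triangle$. These languages are not distributive, so they are tame.

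The rule $a\leftarrow b$ is distributive and additive, of order 2. A disjunctive fact with $m\ge2$ atoms is distributive of order $m$, but not additive. Finally, consider the *parity rule*

$$\langle\{a,b,c\},\{\{a,b,c\}\}\rangle\leftarrow\mathit{count}\{a,b,c\}\ne1 .$$

When it is active and satisfied, its family consists of the even subsets of $\{a,b,c\}$. So it is closed under $\triangle$, but not under $\cup$ or $\cap$.

## 4 Constraints on Unfounded Sets

For lower bounds, we view an unfounded set as a 0/1 assignment to true atoms, which we call *wires*.

**Definition 5.** Let $U(r,I)$ be a family of $L$, and let $A_1,\dots,A_d$ be pairwise disjoint, possibly empty, subsets of $I\cap D_r$. The associated *basic relation* is

$$\Big\{x\in\{0,1\}^d\ \Big|\ \bigcup_{x_i=1}A_i\in U(r,I)\Big\}.$$

A *system* is a finite set of constraints, each applying a basic relation to wires or to the constant 0, with repetitions allowed. It is *rigid* if the zero assignment is its only solution. A relation is *available* if some system defines it without further wires.

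The constraint $x=0$ is always available, from a fact.

**Lemma 1.** *The following relations are available in $L$.*

1. *$x=y$, if $L$ is not hereditary.*
2. *$x\le y$, if $L$ is $\cap$-closed but not distributive, or if it is $\cup$-closed and $\cap$-closed but not $\triangle$-closed.*
3. *$\mathit{Nand}=\{00,01,10\}$, if $L$ is not additive.*
4. *A relation $\mathit{Or}$ containing all $(x,y,x\lor y)$ but not $001$, if $L$ is $\cup$-closed but not $\cap$-closed.*
5. *$x\oplus y=z$, if $L$ is $\triangle$-closed but not $\cap$-closed.*
6. *$x+y=z$ over the integers, if $L$ is closed under none of $\cup,\cap,\triangle$.*
7. *A relation $\mathit{And}$ containing $0000$ and all $(1,x,y,x\land y)$ but not $1110$, if $L$ is $\cap$-closed but not distributive.*
8. *A relation $N_j\subseteq\{0,1\}^{j+1}$ containing zero and, among the tuples $(1,x_1,\dots,x_j)$, exactly those with some $x_i=0$, if $L$ is distributive but not closed under $h_{j-1}$, where $j\ge2$.*

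*Proof.* (1) Take a member $X$ with a subset $Y$ that is not a member. The relation for $(Y,X\setminus Y)$ contains $00$ and $11$ but not $10$. Impose it in both directions.

(2) Some family has members $Y\subseteq X$ such that $X\setminus Y$ is not a member. Otherwise, the identities $Y\cup Z=X\setminus((X\setminus Y)\cap(X\setminus Z))$ for $Y,Z\subseteq X$, and $X\triangle Y=(X\cup Y)\setminus(X\cap Y)$, would contradict the respective hypothesis. Use $(X\setminus Y,Y)$.

(3) Use two disjoint members whose union is not a member.

(4)–(6) For members $X$ and $Y$, the relation for $(X\setminus Y,Y\setminus X,X\cap Y)$ contains $000$, $101$, and $011$. It contains $111$, $001$, or $110$ iff $X\cup Y$, $X\cap Y$, or $X\triangle Y$, respectively, is a member. This gives (4). It also gives (5), as the relation is then a subspace.

For (6), intersect three such relations that miss $111$, $001$, and $110$, respectively, and symmetrise in the first two arguments. The result is $\{000,101,011\}$, possibly together with both $100$ and $010$. In the latter case, setting $y=0$ defines $z\le x$. So we may add $x\le z$ and $y\le z$, which removes these two tuples.

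(7) There are members $Y,Z\subseteq X$ whose union is not a member. Use $(Y\cap Z,\ Y\setminus Z,\ Z\setminus Y,\ X\setminus(Y\cup Z))$.

(8) Take members $X_1,\dots,X_j$ for which $h_{j-1}(X_1,\dots,X_j)$ is not a member. Let $A_0$ be their intersection, and let $A_i$ consist of the atoms that lie in all of them except $X_i$. Then $A_0$ and all $A_0\cup A_i$ are members. A union of such sets that omits $A_i$ lies inside $X_i$, so it is a member. Use $(A_0,\dots,A_j)$. ∎

A *switched system* consists of a CNF formula over *control variables*, together with wires and constraints. Each constraint is guarded by a conjunction of control literals. An assignment to the control variables is *good* if it satisfies the formula and the constraints whose guards it satisfies form a rigid system. The primal graph joins the variables and wires of each clause and of each guarded constraint.

**Lemma 2.** *Fix finitely many basic relations of $L$. Every switched system over them can be turned in polynomial time into an $L$-program whose answer sets correspond bijectively to the good assignments. A path decomposition of width $w$ becomes one of width $O(w+1)$. Moreover, the solutions of any system, viewed as sets of wires, form the family $\Upsilon$ of some state with rules from $L$.*

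*Proof.* Take fresh atoms $o,f,f'$ and the rules $o\leftarrow$, $\ f'\leftarrow\mathit{not}\ f$, and $\leftarrow\mathit{not}\ f'$. Add $\leftarrow\mathit{not}\ x$ for each wire $x$. For each control variable $c$, add $c\leftarrow\mathit{not}\ \bar c$ and $\bar c\leftarrow\mathit{not}\ c$. Write each clause as a constraint $\leftarrow\mathit{not}\ l_1,\dots,\mathit{not}\ l_n$.

For a constraint arising from $r,I,A_1,\dots,A_d$, let $\theta$ map $A_i$ to the $i$-th argument, reading the constant 0 as $o$. Let it map the rest of $I\cap D_r$ to $o$, and $D_r\setminus I$ to $f$. Add $\theta r$, with $\mathit{not}\ \bar l$ in its body for each guard literal $l$.

In every answer set, $o$, $f'$, and all wires are true, $f$ is false, and exactly one of $c,\bar c$ is true. An interpretation of this form satisfies every $\theta r$, so it is a model iff it satisfies the clauses. Its unfounded sets contain only wires, since each other true atom has an active rule with no positive body. By (1), these sets are exactly the solutions of the constraints whose guards hold. For the width, add $o,f,f'$ to all bags and place $\bar c$ with $c$.

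For the last claim, use only $o\leftarrow$ and the active rules $\theta r$, with $o$ and the wires true and $f$ false. ∎

## 5 The Size of States

For a $K$-state $S$, let $G_S=\{X\cap K\mid X\in\Upsilon_S\}$. Call $S$ *doomed* if some nonempty member of $\Upsilon_S$ avoids $K$. The unfounded sets of $S\oplus T$ are the unions of a member of $\Upsilon_S$ and a member of $\Upsilon_T$ that agree on $K$. Hence

$$S\oplus T\text{ is stable}\quad\text{iff}\quad\text{neither is doomed and }G_S\cap G_T=\{\emptyset\}.\tag{2}$$

*Proof of Theorem 1(a).* By (2), the class of $S$ is determined by its assignment on $K$, by whether it is doomed, and by $G_S$. There are at most $2^{2^k}$ choices for $G_S$, and fewer in the following cases.

- If $L$ is hereditary, only the singletons of $G_S$ matter in (2).
- If $L$ is $\triangle$-closed, $G_S$ is a subspace of $\mathbb F_2^K$, giving at most $2^{k^2}$ choices. If $L$ is also $\cap$-closed, $G_S$ is generated by pairwise disjoint sets, giving at most $(k+1)^k$ choices.
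- A family closed under $h_m$, $m\ge2$, is determined by its projections onto sets of at most $m$ atoms (Baker and Pixley 1975). This gives $2^{O(k^m)}$ choices.

For the lower bounds, the assignments on $K$ already give $2^k$ classes. So let $L$ be non-hereditary, and let all atoms of $K$ be wires. For nonempty $X\subseteq K$, let $T$ be the state that equates the wires in $X$ and sets the other wires of $K$ to zero. By (2), $T$ tests whether $X\in G_S$ for a state $S$ that is not doomed. By Lemma 2, it suffices to give many systems with distinct projections onto $O(k)$ *public* wires, in which all other wires vanish whenever the public ones do.

If $L$ is $\triangle$-closed and $\cap$-closed, use the $k^k$ systems $x_i=y_{u_i}$, $i\in[k]$, with $u\in[k]^k$. If it is $\triangle$-closed but not $\cap$-closed, use the $2^{k^2}$ systems $x=My$ over $\mathbb F_2$, with additional wires for partial sums. From now on, let $L$ not be $\triangle$-closed.

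Suppose $L$ is distributive of order $m$. If $m\ge3$ or $L$ is not $\cup$-closed, then $N_m$ is available. For $E\subseteq[k]^m$, impose $N_m(\tau,x_{1,e_1},\dots,x_{m,e_m})$ for all $e\in E$. The set $\{\tau,x_{1,e_1},\dots,x_{m,e_m}\}$ is a solution iff $e\notin E$. In the remaining case, $m=2$ and $x\le y$ is available. Impose $x_i\le y_j$ for $(i,j)\in E\subseteq[k]^2$. Then $\{x_i\}\cup\{y_l\mid l\ne j\}$ is a solution iff $(i,j)\notin E$.

Suppose $L$ is not distributive. Take public wires $\tau$ and $p_{i,0},p_{i,1}$ for $i\in[k]$. For $u\in\{0,1\}^k$, let $X_u=\{\tau\}\cup\{p_{i,u_i}\mid i\in[k]\}$. We give a system that excludes $X_u$ and admits every other $X_v$. Combining such systems yields $2^{2^k}$ distinct projections.

If $L$ is $\cap$-closed, feed the wires $p_{i,u_i}$ into a chain of gates $\mathit{And}(\tau,\cdot,\cdot,\cdot)$ with final output 0. Require $z\le\tau$ for each intermediate wire $z$. Otherwise, feed the wires $p_{i,1-u_i}$ into a chain of disjunction gates with final output $\tau$. Such a gate is given by $\mathit{Or}$ if $L$ is $\cup$-closed. If $L$ is not $\cup$-closed, it is given by

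$$x=\alpha+\gamma,\qquad y=\beta+\gamma,\qquad z=x+\beta,\tag{3}$$

with new wires $\alpha,\beta,\gamma$. This defines $z=x\lor y$, and the new wires vanish when $x$ and $y$ do. ∎

The states in this proof need not result from rooted computations. They become reachable once the language contains $b\leftarrow\langle\{a\},\{\emptyset,\{a\}\}\rangle$, a rule from Example 3 of Oetsch et al. (2017). One first applies $o\leftarrow$, then makes each wire true by an instance of this rule with head $o$, and then applies the remaining rules. The families of the added rule are power sets, so it changes none of the functions in Definition 3.

## 6 Translations and Algorithms

Fix a rooted binary tree decomposition of $P$. After rescaling $k$, its bags $B_t$ have at most $k$ atoms. Assign each rule to a node whose bag contains its domain.

For a model $I$ over the atoms of $P$, let $V_t=I\cap B_t$. Let $K_t$ be the intersection of $V_t$ with the parent's bag, or $\emptyset$ at the root. Define

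$$\begin{aligned}F_t&=\{X\subseteq V_t\mid X\cap D_r\in U(r,I)\text{ for all rules }r\text{ at }t\},\\F_t^*&=\{X\in F_t\mid X\cap K_{t'}\in G_{t'}\text{ for all children }t'\text{ of }t\},\\G_t&=\{X\cap K_t\mid X\in F_t^*\}.\end{aligned}$$

Call $t$ *doomed* if some nonempty member of $F_t^*$ avoids $K_t$.

**Lemma 3.** *A model is an answer set iff no node is doomed.*

*Proof.* By induction, $F_t^*$ consists of the traces on $B_t$ of the sets that are unfounded for the rules in the subtree of $t$. A nonempty member avoiding $K_t$ therefore extends to a set that avoids all bags outside this subtree and is unfounded in $P$. Conversely, given a nonempty unfounded set, a highest node whose bag meets it is doomed. ∎

A *labelling scheme* places a bit string on each tree edge and a test at each node. The test reads the truth values in the bag and the labels of the incident edges. We require that every answer set has exactly one labelling that passes all tests, and that other interpretations have none.

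**Lemma 4.** *If $L$ is $\cup$-closed or $\cap$-closed, then $L$-programs have a labelling scheme with labels of $O(k\log k)$ bits and tests that run in time $2^{O(k)}|P|^{O(1)}$.*

Intuitively, the label cannot be $G_t$, which Theorem 1(a) shows to be too large. Instead, it records the few questions about $G_t$ that a fixed stability check actually asks.

*Proof of the upper bounds in Theorem 1(b).* In general, label the edge above $t$ by $G_t$. The test checks the rules at $t$, recomputes $G_t$ from the labels below, and checks that $t$ is not doomed. This uses $2^k$ bits.

For $\triangle$-closed languages, a reduced echelon basis of $G_t$ needs $O(k^2)$ bits. For hereditary languages, it suffices to store the singletons in $G_t$. The remaining case is Lemma 4.

Now introduce variables for the label bits, and one clause for each local assignment that fails a test. This is a faithful translation. Adding the incident label bits to each bag gives a tree decomposition of the claimed width. The counting bound follows from Section 2.3. ∎

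For deciding existence, many states can be discarded.

**Lemma 5.** *Let $L$ be $\triangle$-closed, or let it be additive and distributive of finite order. Then answer-set existence for $L$-programs is decidable in time $2^{O(k)}|P|^{O(1)}$.*

Lemma 5 and the translations together prove Theorem 1(c).

## 7 Optimality

Our lower bounds use unfounded sets to carry many bits through few wires. A *gadget* is a system in which some wires are *private*, that is, used by no other gadget.

**Definition 6.** A *channel* consists of

- sets $W_1,\dots,W_{2\ell}$ of public wires, each wire occurring in an interval of them,
- a gadget $C_j(a)$ with public wires in $W_j$, for each *position* $j\le2\ell$ and *symbol* $a\in\{0,1\}^b$, and
- a set $\mathcal O$ of *optional* gadgets with public wires in $W_{2\ell}$.

For words $u,v$ of $\ell$ symbols, let $C(u,v)$ consist of the gadgets $C_i(u_i)$ and $C_{\ell+i}(v_i)$ for $i\le\ell$. We require, for an integer $\kappa\ne0$,

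$$\sum_{\mathcal A\subseteq\mathcal O}(-1)^{|\mathcal A|}\,[\,C(u,v)\cup\mathcal A\text{ is rigid}\,]=\kappa\cdot[u=v].\tag{4}$$

Rigidity refers to all public wires and the private wires of the gadgets present. The *capacity* is $b\ell$. The *width* is the maximum of $b$, the sizes $|W_j|$, and the numbers of private wires of the gadgets. The channel is *plain* if $\mathcal O=\emptyset$.

Intuitively, the first half of the channel reads the word that is sent, and the second half verifies the word that is received.

**Lemma 6.** *The following channels of width $O(k)$ can be constructed, together with $\kappa$, in time $2^{O(k)}$. In items 1–3, $k\ge2$ is a power of two.*

1. *A plain channel of capacity $k\log k$, if $L$ is $\cup$-closed but not $\cap$-closed, or $\cap$-closed but not distributive.*
2. *A plain channel of capacity $k\log k$, if $L$ is neither hereditary nor additive.*
3. *A channel of capacity $k\log k$, if $L$ is not hereditary.*
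4. *A channel of capacity $k^2$, if $L$ is $\triangle$-closed but not $\cap$-closed.*
5. *A plain channel of capacity $2^k$, if $L$ is closed under none of $\cup,\cap,\triangle$.*

**Lemma 7.** *Suppose we are given a channel from Lemma 6 of capacity $N$, and a CNF formula $\varphi$ with a path decomposition whose bags have size at most $N$. In time polynomial in this input, one can construct an $L$-program $P$ with a path decomposition of width $O(k)$, and an integer $\gamma\ne0$, with the following property. The atoms of $P$ include the variables of $\varphi$ and an atom $s$, and for every assignment $x$ to the variables of $\varphi$,*

$$\sum_{J\text{ answer set of }P\text{ extending }x}(-1)^{[s\in J]}=\gamma\cdot[x\models\varphi].\tag{5}$$

*If the channel is plain, then $s$ is false in all answer sets.*

When the function in question is $k$, no channel is needed. Lemma 2, applied to $\varphi$ without wires, gives (5) with $N=k$ and $\gamma=1$.

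*Proof of Theorem 1(d).* Let $\varphi$ have a path decomposition of width $w$. For counting, use channel 3, 4, or 5, according as $\mathit{tr}_L(k)$ is $k\log k$, $k^2$, or $2^k$. By (5), the number of models of $\varphi$ is obtained from two counts of answer sets, one with $s$ forced false and one with $s$ forced true.

For existence, we need a plain channel. If $\mathit{ex}_L(k)=2^k$, use channel 5. If $\mathit{ex}_L(k)=k\log k$, then channel 1 applies unless $L$ is distributive. In that case $L$ is neither hereditary nor additive, and channel 2 applies. The resulting program has an answer set iff $\varphi$ is satisfiable.

In each case, choose the least admissible $k$ for which the capacity exceeds $w$. The capacity is then $O(w)$, and the reduction takes time $2^{o(w)}$ times a polynomial. An algorithm of the excluded kind would therefore solve 3-SAT in time $2^{o(w)}$ times a polynomial. ∎

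*Proof of the lower bound in Theorem 1(b).* Call a partition of $N$ variables *balanced* if both parts have at least $N/3$ elements. A Boolean function defines a 0/1 matrix for each such partition.

A matrix of rank at most $\rho$ over $\mathbb F_2$ is the product of two matrices with at most $2\rho\,2^{2N/3}$ entries in total. Hence at most $2^N\cdot2^{2^{N-1}}$ functions have rank at most $2^{N/3}/4$ for some balanced partition. For $N\ge3$, this is less than $2^{2^N}$. So some function has larger rank for every balanced partition, over $\mathbb F_2$ and therefore over $\mathbb Q$. Let $\varphi$ be a CNF formula for it.

Apply Lemma 7 to $\varphi$, with a single bag and capacity $N=\mathit{tr}_L(k)$. Suppose the resulting program has a faithful translation $\psi$ of treewidth $w$. Take a tree decomposition of $\psi$ of width $w$ and maximum degree three in which each variable of $\varphi$ has its own leaf. Some edge splits these leaves in a balanced way.

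Fix values for the at most $w+1$ variables that the two sides share. The sum of $(-1)^{s}$ over the corresponding models of $\psi$ extending $x$ then factors into a function of one part of $x$ times a function of the other. By (5), the matrix of $\varphi$ has rank at most $2^{w+1}$. Hence $w>N/3-3$, whereas the program has pathwidth $O(k)$. ∎

## 8 Related Work

The starting point of this paper is the observation of Oetsch et al. (2017, Theorem 1) that unfounded sets can be maintained one rule at a time. Their framework complements the computations of Liu et al. (2010), which do not cover disjunction. The elementary loops that they suggest as an alternative are due to Gebser and Schaub; see Gebser et al. (2011).

Classification by closure properties goes back to Schaefer (1978). Creignou and Hébrard (1997) treat the existence of nontrivial solutions, which corresponds to checking stability. In ASP, Truszczyński (2011) classifies ordinary rules by their arities, and Alviano and Faber (2013) identify non-convex aggregates as a source of hardness. Fichte et al. (2015) describe dual-normal programs by a closure property of their SE-models. These works do not address state size or treewidth.

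Double-exponential algorithms for disjunctive programs were given by Jakl et al. (2009) and Fichte et al. (2017). Matching ETH bounds follow from results on quantified formulas (Lampis and Mitsou 2017; Fichte et al. 2020).

The closest work is that of Hecher (2022). He shows that the exponent for normal programs is $k\log k$ under ETH, and gives a non-bijective translation of treewidth $O(k\log k)$. His bijective variant covers uniquely provable programs and has treewidth $O(k^2)$. Hecher (2023) compresses the treewidth of SAT by encoding assignments as orderings in normal programs, and channel 1 uses this idea. Thus the existence entries for ordinary normal and disjunctive programs were known. Fandinno and Hecher (2021) and Hecher and Kiesel (2023) refine the picture by restricting cycles, for existence and counting respectively. We restrict rule types instead. Unlike the non-bijective translation of Hecher (2022), ours may have size exponential in their width.

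Several of our tools are borrowed:

- Lemma 4 uses crossing sequences (Hennie 1965). Its search for $\cap$-closed languages is related to the hypergraph algorithm of Allamigeon (2014).
- Lemma 5 builds on the rank-based and determinant methods of Bodlaender et al. (2015), and on representative sets via exterior algebra (see Fomin et al. 2016).
- Channel 2 is modelled on the hardness of disjoint paths (Lokshtanov et al. 2018).
- Channel 3 reflects the hardness of counting connected subgraphs (cf. Mannens and Nederlof 2023).
- Bounding encodings through balanced partitions is standard in knowledge compilation (Bova et al. 2016).

## 9 Conclusion

We classified answer-set languages by the cost of their unfounded sets. Bijective translations into SAT have exactly four possible growth rates. For tame languages, we also determined the size of stepping states and, under the Pathwidth-ETH, the three possible running times for answer-set existence. For a finitely generated language, all three answers can be read off from its generating rules.

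Two questions remain. First, parts (a) and (c) of Theorem 1 leave out distributive languages of infinite order. Second, our unconditional bounds on translations use bijectivity. It would be interesting to classify translations that may represent an answer set by several models.

## Appendix A Remaining Proofs

### A.1 Proof of Lemma 4

Fix a model $I$. In this proof, "unfounded" means unfounded in $P$. We describe a deterministic stability check in which a node sends *queries* $C\subseteq K_{t'}$ to a child $t'$ and waits for its *reply*. The reply *ok* guarantees $C\in G_{t'}$. A node remembers replies and never repeats a query. It *aborts* if it finds a nonempty member of $F_t^*$ that avoids $K_t$. By Lemma 3, $I$ is then not an answer set. All choices follow fixed orders on atoms and children.

**The $\cup$-closed case.** Node $t$ keeps a set $X$, initially $V_t$. The invariant is that $Y\cap V_t\subseteq X$ for every unfounded set $Y$. On a query $C$, the node deletes $K_t\setminus C$ from $X$ and repeats the following.

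1. If $X\notin F_t$, the union of the members of $F_t$ inside $X$ is a proper subset of $X$. Name an atom of $X$ outside this union.
2. If $X\in F_t$, query each child $t'$ with $X\cap K_{t'}$, until one of them names an atom.
3. If an atom was named, delete it from $X$. If it lies in $K_t$, return it as the reply. Otherwise continue.
4. If no atom was named, then $X\in F_t^*$. Abort if $X\ne\emptyset=X\cap K_t$, and otherwise reply *ok*.

A named atom lies in no unfounded set, so the invariant is preserved. The parent deletes every atom returned to it, so $X\cap K_t=C$ in step 4, and the reply *ok* is correct.

The check starts by sending $\emptyset$ to the root. Suppose no node aborts. A node that replies *ok* to $\emptyset$ has $X=\emptyset$, and its children have replied *ok* to $\emptyset$. So all nodes end with $X=\emptyset$, and $I$ is an answer set.

The queries on an edge form a strictly decreasing chain. They are described by the time at which each atom disappears. Together with the replies, this takes $O(k\log k)$ bits.

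**The $\cap$-closed case.** Node $t$ keeps a partition of $V_t$ into *classes*, initially singletons. The invariant is that every unfounded set contains or avoids each class. Queries are nonempty traces of classes. Classes are only ever merged, so a query contains or avoids each earlier query on the same edge.

There are two replies to $C$ besides *ok*. An atom $a\in K_t\setminus C$ means that every unfounded set containing $C$ contains $a$. The reply $\bot$ means that no unfounded set contains $C$.

A *search* from a class keeps a stack of distinct classes, initially that class alone. Every unfounded set containing a class on the stack contains the classes above it, and only the bottom class may meet $K_t$.

Let $X$ be the top class. If $X\notin F_t$, then either no member of $F_t$ contains $X$, or the least such member contains an atom $a\notin X$. The *outcome* is $\bot$ or $a$, respectively. If $X\in F_t$, query the children $t'$ for which $X\cap K_{t'}\ne\emptyset$ with this set. The outcome is the first reply other than *ok*, or *ok* if there is none. Proceed as follows.

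1. On $\bot$, return $\bot$.
2. On an atom whose class is on the stack, merge this class with all classes above it, and continue.
3. On another atom whose class meets $K_t$, return an atom of $K_t$ from that class.
4. On any other atom, push its class and continue.
5. On *ok*, we have $X\in F_t^*$. Abort if $X$ avoids $K_t$. Otherwise $X$ is the bottom class, and the search returns *ok*.

The merged classes lie on a cycle of implications, so the invariant is preserved. Every round that continues pushes or merges, so the search terminates. It does not change the nonempty traces of classes on $K_t$.

On a query $C$, the node merges the classes that meet $C$ and replies with the result of a search from the merged class. Every nonempty trace of a class on $K_t$ is a singleton or an earlier query. Hence the merged class has trace exactly $C$, and the reply is correct.

The check starts by sending a message *finish* to the root. On this message, a node considers each atom of $V_t\setminus K_t$ in turn, and searches from its class if that class avoids $K_t$. It then sends *finish* to its children.

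Suppose no node aborts. Then every unfounded set that meets $V_t\setminus K_t$ also meets $K_t$. A nonempty unfounded set would violate this at a highest node whose bag it meets. So $I$ is an answer set.

The queries on an edge are distinct nonempty sets forming a laminar family, so there are at most $2k$ of them. They are described by giving, for each atom and each query, the next query that contains it. Again $O(k\log k)$ bits suffice, including the replies.

**The labels.** In both cases, label each edge by a canonical code of a sequence of queries and replies of the form just described. The test at $t$ checks that the rules at $t$ are satisfied. It then simulates $t$, reading the parent's queries and the children's replies from the labels. It accepts if $t$ does not abort and produces exactly the listed replies and queries.

For an answer set, the actual exchanges pass all tests. Conversely, take any labelling that passes. Then $I$ is a model. The behaviour of a node depends only on its bag and the messages it has received. By induction on time, the actual check follows the labels and never aborts, so $I$ is an answer set. Finally, if the label above a node equals the actual exchange, its test forces the same for the labels below it. The input to the root is fixed, so the labelling is unique. ∎

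### A.2 Proof of Lemma 5

A *partial solution* at $t$ assigns the atoms in the bags of its subtree, satisfies the rules there, and makes no node there doomed. We compute partial solutions bottom-up, storing only the family $G_t$ and the assignment on the atoms shared with the parent. Candidates are formed from an assignment to $B_t$ and stored entries of the children, in time $2^{O(k)}|P|^{O(1)}$ each. We must keep only $2^{O(k)}$ of them.

**Pruning.** Fix the shared assignment and write $K=K_t$. Let $\mathcal C$ be the class of families on $K$ that contain $\emptyset$ and are either $\triangle$-closed (in the first case of the lemma) or additive, distributive, and closed under $h_m$ (in the second case, where $m$ is the order of $L$).

The families $G_t$ of partial solutions lie in $\mathcal C$. Only additivity needs an argument. If two unfounded sets have disjoint traces on $K$, their intersection is unfounded and avoids $K$, so it is empty. Their union is therefore unfounded.

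We construct a map $\nu$ from $\mathcal C$ to a vector space of dimension $2^{O(k)}$, computable in time $2^{O(k)}$, with the following property.

> (∗) If $G,G'\in\mathcal C$ and $G\cap G'=\{\emptyset\}$, then there is a linear form $\lambda$ such that $\lambda(\nu(G))\ne0$, and every $H\in\mathcal C$ with $\lambda(\nu(H))\ne0$ satisfies $H\cap G'=\{\emptyset\}$.

The algorithm uses Gaussian elimination to keep candidates whose vectors form a basis of the span of all candidates' vectors.

To see that this is safe, take an answer set whose part below $t$ is a candidate with family $G$. Let $G'$ be the projection onto $K$ of the unfounded sets of the part outside the subtree. No nonempty such set avoids $K$, so $G'\in\mathcal C$ by the argument above. As in (2), $G\cap G'=\{\emptyset\}$. Since $\lambda(\nu(G))\ne0$, some kept family $H$ has $\lambda(\nu(H))\ne0$. Replacing the part below $t$ by its partial solution gives an answer set again. By bottom-up induction, an entry survives at the root iff an answer set exists.

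**The $\triangle$-closed case.** Let $\nu(G)$ be the wedge product of a basis of $G$ in the exterior algebra of $\mathbb F_2^K$, which has dimension $2^{|K|}$. Then $H\cap G'=\{\emptyset\}$ iff $\nu(H)\land\nu(G')\ne0$. Take for $\lambda$ a coordinate of this product that is nonzero for $H=G$.

**The additive and distributive case.** A set is *covered* by $G$ if it lies inside a member. For a covered atom $a$, let $\mathit{cl}(a)$ be the least member containing it. The *arcs* of $G$ are the pairs $a\to b$ with $b\in\mathit{cl}(a)\setminus\{a\}$. Members are closed under arcs. By distributivity, a covered set that is closed under arcs is a member.

*Claim. If $Q$ is closed under the arcs of $G$ and uncovered, then it has an uncovered subset $T$ that is connected, ignoring directions, by at most $2m$ arcs inside $Q$.*

Let $T\subseteq Q$ be minimal uncovered. Then $|T|\le m$. Otherwise, applying $h_m$ to members covering $T\setminus\{a\}$, for $m+1$ different atoms $a\in T$, would cover $T$.

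If $|T|=1$, no arcs are needed. Otherwise, join $a,a'\in T$ whenever $\mathit{cl}(a)$ meets $\mathit{cl}(a')$. Suppose $T$ splits into two nonempty parts with no edge between them. Each part is covered, so the union of its closures is a member. These two members are disjoint, and additivity would cover $T$. Hence the graph is connected. Each edge of a spanning tree is realised by at most two arcs inside $Q$, which proves the claim.

Let $d\in\{-2m,\dots,2m\}^K$ and $Z\subseteq K$. We say that $G$ *offers* $(d,Z)$ if its arcs have nonnegative real weights such that

- outflow minus inflow at each atom $a$ equals $d_a$, and
- every $z\in Z$ lies in an uncovered weak component of the graph on $K$ formed by the arcs of positive weight.

This can be decided by linear programming. Averaging weightings gives one of greatest support, and supersets of uncovered sets are uncovered.

Let $\Lambda_G$ be the Laplacian of the arcs of $G$, with out-degrees on the diagonal. Define $\nu(G)$ over $\mathbb Q$ as the tensor product of the 0/1 vector of offers and the vector of all minors of $\Lambda_G$, including the empty minor. Its dimension is at most $(4m+1)^k\,8^k$.

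To prove (∗), let $G\cap G'=\{\emptyset\}$, and consider the multigraph with the arcs of both families. Every terminal strongly connected component $Q$ is closed under both sets of arcs. It is not a common member, so it is uncovered in $G$ or in $G'$. Choose such a family, apply the claim, and select one atom of $T$. Let $Z$ and $Z'$ collect the atoms selected for $G$ and $G'$, respectively. Every atom reaches $R=Z\cup Z'$.

Complete each arc supplied by the claim to a simple cycle in its component. The sum of these cycles is an integer circulation that passes each atom at most $2m$ times. Splitting it between the two families shows that $G$ offers some $(d,Z)$ and $G'$ offers $(-d,Z')$. Put

$$\lambda(\nu(H))=[H\text{ offers }(d,Z)]\cdot\det\big((\Lambda_H+\Lambda_{G'})_{K\setminus R,\;K\setminus R}\big).$$

The determinant is linear in the minors of $\Lambda_H$, so this defines a linear form. By the directed matrix-tree theorem (Tutte 1948), the determinant counts the spanning forests directed towards $R$. It is thus nonzero iff every atom reaches $R$ along arcs of $H$ and $G'$. In particular, $\lambda(\nu(G))\ne0$.

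Suppose $\lambda(\nu(H))\ne0$ and that $X\in H\cap G'$ is nonempty. Since $X$ is closed under both sets of arcs, it contains some $z\in R$. The weightings offered by $H$ and $G'$ sum to a circulation, so every arc of positive weight lies on a cycle of such arcs. Hence $X$ contains the whole weak component of $z$ in this circulation. That component contains a set that is uncovered in $H$ or in $G'$, a contradiction. ∎

### A.3 Proof of Lemma 6

In items 1–3, we take $\ell=k$ and identify symbols with elements of $[k]$. Equality is available in all three cases.

**Item 1.** Take vertices $p_1,\dots,p_k$ and $q_0,\dots,q_k$, with fixed arcs $q_{j-1}\to q_j$. Symbol $a$ at position $i$ or $k+i$ adds the arcs $q_{a-1}\to p_i\to q_a$. If $u=v$, the graph is acyclic. If $u_i\ne v_i$, there is a cycle through $p_i$. Every vertex reaches $q_k$.

For each vertex $x$, take wires $x^0,\dots,x^{2k}$ and identify $x$ with $x^{2k}$. Consider the following monotone definitions:

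- $q_j^0:=q_{j-1}$ for $j\ge1$, and $x^0:=\top$ for the other vertices;
- $x^j:=x^{j-1}\land y$ if position $j$ adds an arc $y\to x$;
- $x^j:=x^{j-1}$ otherwise.

Call a wire *derivable* if it is true in the least solution of these definitions. If the graph is acyclic, all wires are derivable. If it has a cycle, $q_k$ is not derivable.

If $L$ is $\cup$-closed, implement $z:=\top$ by $z=0$, copies by equality, and $z:=x\land y$ by $\mathit{Or}(x,y,z)$. Derivable wires vanish in every solution, and assigning 1 to exactly the other wires is a solution.

If $L$ is $\cap$-closed, add a wire $\tau$, the constraints $z\le\tau$ for all wires $z$, and the constraint $q_k=0$. Implement $z:=\top$ by $z=\tau$, copies by equality, and $z:=x\land y$ by $\mathit{And}(\tau,x,y,z)$. A nonzero solution sets $\tau$ and all derivable wires to 1. Conversely, if $q_k$ is not derivable, setting exactly these wires to 1 is a solution.

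In both cases, the system is rigid iff $u=v$. The set $W_j$ consists of the layers $j-1$, $j$, and $2k$, together with $\tau$ if present. The constraints for layer 0 belong to position 1.

**Item 2.** Take wires $x_{i,j}$ and $y_{i,j}$ for $0\le i\le k$ and $j\in[2k]$. Symbol $a$ at position $i$ connects layer $i-1$ of $x$ to layer $i$ by equalities, exchanging the indices $i$ and $k+a$ and fixing all others. Position $k+i$ does the same for $y$. The first position also imposes $x_{0,j}=y_{0,j}$, and the last imposes $\mathit{Nand}(x_{k,j},y_{k,j})$, for all $j$.

The equalities divide the wires into $2k$ paths. Path $j$ has the ends $x_{k,\pi_u(j)}$ and $y_{k,\pi_v(j)}$, where $\pi_u$ is the product of the exchanges for $u$. If $\pi_u=\pi_v$, every path is forced to zero. If $\pi_u(j)\ne\pi_v(j)$, setting only path $j$ to 1 is a solution.

Finally, $\pi_u$ determines $u$. Indeed, $\pi_u(k)=k+u_k$, and we can undo the last exchange and repeat. Each $W_j$ consists of the two current layers, layer 0 of $y$, and layer $k$ of $x$.

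**Items 3 and 4.** All sets $W_j$ equal $\{x_1,\dots,x_k,y_1,\dots,y_k\}$.

In item 3, symbol $a$ at position $i$ or $k+i$ imposes $x_i=y_a$. The optional gadgets are $y_i=y_j$ for $i<j$, and $y_i=0$.

In item 4, we take $\ell=b=k$. Symbol $a\in\mathbb F_2^k$ at position $i$ or $k+i$ imposes $x_i=\langle a,y\rangle$. The optional gadgets are $\langle a,y\rangle=0$ for $a\ne0$. Partial sums are held in private wires.

If $u\ne v$, then $C(u,v)$ implies one of the optional equations. Adding or removing that gadget preserves rigidity and reverses the sign, so the sum in (4) is zero.

If $u=v$, the system is rigid iff the chosen optional equations force $y=0$. These equations are the atoms of the partition lattice on $\{0,y_1,\dots,y_k\}$, or of the subspace lattice of $\mathbb F_2^k$, respectively. In a finite lattice, the sum of $(-1)^{|\mathcal A|}$ over all sets $\mathcal A$ of atoms whose join is the top element equals the Möbius value $\mu(\hat0,\hat1)$ (Rota 1964). Hence $\kappa=(-1)^kk!$ in item 3, and $\kappa=(-1)^k2^{k(k-1)/2}$ in item 4.

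**Item 5.** The public wires are $\tau$ and $p_{i,0},p_{i,1}$ for $0\le i\le k$. Every gadget includes the constraints $p_{i,0}+p_{i,1}=\tau$. Their nonzero solutions correspond to the pairs $(a,j)\in\{0,1\}\times\{0,1\}^k$.

As in Section 5, a chain of gates (3) excludes one prescribed pair and admits all others. It uses $O(k)$ private wires, which vanish when the public ones do.

Take $b=1$ and $\ell=2^k$, and index the positions of each half by $j\in\{0,1\}^k$. Symbol $a$ at position $j$ excludes $(a,j)$ in the first half, and $(1-a,j)$ in the second. All pairs are excluded iff $u=v$. ∎

### A.4 Proof of Lemma 7

Repeat bags so that each clause of $\varphi$ is assigned to its own bag containing its variables. Let there be $n$ bags. Each variable occurs in an interval of bags, so we can assign it a *slot* in $[N]$ such that variables in a common bag have different slots.

For bag $\rho$, take control variables $x^\rho_1,\dots,x^\rho_N$ and, if $\rho>1$, also $y^\rho_1,\dots,y^\rho_N$. Identify each variable of $\varphi$ with its $x$-variable in the first bag that contains it. Add clauses stating the following:

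- $x^\rho_j$ is false if slot $j$ is empty in bag $\rho$;
- $x^\rho_j\leftrightarrow y^\rho_j$ if slot $j$ holds the same variable in bags $\rho-1$ and $\rho$;
- the clause assigned to bag $\rho$, if any, holds. This is checked by a chain of uniquely determined control variables that computes its disjunction slot by slot.

For each $\rho<n$, take a fresh copy of the channel. Guard $C_i(a)$ by the condition that the $i$-th block of $b$ variables of $x^\rho$ equals $a$. Guard $C_{\ell+i}(a)$ by the same condition on $y^{\rho+1}$. Give each optional gadget its own control variable as a guard. A further chain computes the parity $s$ of these variables.

For each literal in the guard of a gadget, add constraints that set its private wires to zero, guarded by the complementary literal. A gadget that is switched off then has no effect on rigidity.

The copies have disjoint wires, so the whole system is rigid iff each copy is. By (4), summing over the optional gadgets with sign $(-1)^s$ gives

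$$\prod_{\rho<n}\kappa\cdot[x^\rho=y^{\rho+1}].$$

For each assignment $x$, exactly one choice of the slot variables satisfies the first two kinds of clauses and makes this product nonzero. It satisfies the third kind iff $x\models\varphi$. Lemma 2 now yields (5) with $\gamma=\kappa^{n-1}$.

For the path decomposition, proceed through $\rho=1,\dots,n$ and, for each $\rho$, through $i=1,\dots,\ell$. At this point the bag contains

- $W_i$ of copy $\rho$ and $W_{\ell+i}$ of copy $\rho-1$, where these copies exist,
- the $i$-th blocks of $x^\rho$ and $y^\rho$, and
- the current variables of the two chains.

Repeat the bag to accommodate the private wires of one gadget at a time. At $i=\ell$, treat the optional gadgets of copy $\rho-1$ in the same way, each with its control variable and the next link of the parity chain. Every wire and variable occupies an interval, and all bags have size $O(k)$. ∎

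## References

Allamigeon, X. 2014. On the complexity of strongly connected components in directed hypergraphs. *Algorithmica* 69.

Alviano, M. and Faber, W. 2013. The complexity boundary of answer set programming with generalized atoms under the FLP semantics. *LPNMR*.

Baker, K. A. and Pixley, A. F. 1975. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Mathematische Zeitschrift* 143.

Bodlaender, H. L., Cygan, M., Kratsch, S., and Nederlof, J. 2015. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Information and Computation* 243.

Bova, S., Capelli, F., Mengel, S., and Slivovsky, F. 2016. Knowledge compilation meets communication complexity. *IJCAI*.

Creignou, N. and Hébrard, J.-J. 1997. On generating all solutions of generalized satisfiability problems. *RAIRO Theoretical Informatics and Applications* 31.

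Fandinno, J. and Hecher, M. 2021. Treewidth-aware complexity in ASP: Not all positive cycles are equally hard. *AAAI*.

Fichte, J. K., Hecher, M., Morak, M., and Woltran, S. 2017. Answer set solving with bounded treewidth revisited. *LPNMR*.

Fichte, J. K., Hecher, M., and Pfandler, A. 2020. Lower bounds for QBFs of bounded treewidth. *LICS*.

Fichte, J. K., Truszczyński, M., and Woltran, S. 2015. Dual-normal logic programs – the forgotten class. *TPLP* 15.

Fomin, F. V., Lokshtanov, D., Panolan, F., and Saurabh, S. 2016. Efficient computation of representative families with applications in parameterized and exact algorithms. *Journal of the ACM* 63.

Gaspers, S. 2026. A refutation of #ETH via ring CSPs, and its algorithmic consequences. arXiv:2612.34699.

Gebser, M., Lee, J., and Lierler, Y. 2011. On elementary loops of logic programs. *TPLP* 11.

Hecher, M. 2022. Treewidth-aware reductions of normal ASP to SAT – Is normal ASP harder than SAT after all? *Artificial Intelligence* 304.

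Hecher, M. 2023. Characterizing structural hardness of logic programs: What makes cycles and reachability hard for treewidth? *AAAI*.

Hecher, M. and Kiesel, R. 2023. The impact of structure in answer set counting: Fighting cycles and its limits. *KR*.

Hennie, F. C. 1965. One-tape, off-line Turing machine computations. *Information and Control* 8.

Jakl, M., Pichler, R., and Woltran, S. 2009. Answer-set programming with bounded treewidth. *IJCAI*.

Korhonen, T. 2021. A single-exponential time 2-approximation algorithm for treewidth. *FOCS*.

Lampis, M. and Mitsou, V. 2017. Treewidth with a quantifier alternation revisited. *IPEC*.

Liu, L., Pontelli, E., Son, T. C., and Truszczyński, M. 2010. Logic programs with abstract constraint atoms: The role of computations. *Artificial Intelligence* 174.

Lokshtanov, D., Marx, D., and Saurabh, S. 2018. Slightly superexponential parameterized problems. *SIAM Journal on Computing* 47.

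Mannens, I. and Nederlof, J. 2023. A fine-grained classification of the complexity of evaluating the Tutte polynomial on integer points parameterized by treewidth and cutwidth. *ESA*.

Oetsch, J., Pührer, J., and Tompits, H. 2017. Stepwise debugging of answer-set programs. arXiv:1705.06564.

*The Primal Pathwidth ETH.* 2026. arXiv:2612.30809.

Rota, G.-C. 1964. On the foundations of combinatorial theory I: Theory of Möbius functions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 2.

Samer, M. and Szeider, S. 2010. Algorithms for propositional model counting. *Journal of Discrete Algorithms* 8.

Schaefer, T. J. 1978. The complexity of satisfiability problems. *STOC*.

Truszczyński, M. 2011. Trichotomy and dichotomy results on the complexity of reasoning with disjunctive logic programs. *TPLP* 11.

Tutte, W. T. 1948. The dissection of equilateral triangles into equilateral triangles. *Proceedings of the Cambridge Philosophical Society* 44.
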